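\documentclass[runningheads,a4paper]{llncs}
\usepackage{times,amsmath,amssymb}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\id}{\mathrm{id}}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\mainmatter
\title{Near-Optimal Size-Independent Solutions Are Computable for Unary Service Domains with Long-Run Average Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Size-Independent Solutions for Unary Service Domains}
\institute{}
\maketitle

\begin{abstract}
Service domains are relational MDPs with independent exogenous events and a reward that is averaged over objects. The template method of Joshi et al.\ gives a size-independent lower bound on their value, but no guarantee that the bound is close to optimal. We obtain such a guarantee for long-run average reward in {\em unary} service domains. In these domains objects have only unary properties, they move independently given the agent's action, and actions cannot test their arguments. For every $\epsilon>0$, our algorithm computes a max-average expression that is a lower bound for every number of objects and is within $\epsilon$ of optimal beyond a computed number. It also computes finite controllers that attain the bound. No mixing assumption is needed. In particular, the many-object limit of the optimal value can be computed to any accuracy, although the value of the best straight line plan is known to admit no approximation algorithm. We also show that exact comparison of the limit with a threshold is undecidable, and that approximation becomes impossible if actions may test their arguments. We prove that our algorithm terminates but do not bound its running time.
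\end{abstract}

\section{Introduction}

The aim of symbolic dynamic programming (SDP) for relational MDPs is to solve a domain once and use the solution with any number of objects \cite{BRP}. Exogenous events make this difficult, because every object changes at random in every step and exact solutions must count objects \cite{SB}. Joshi et al.\ \cite{JKTRF} isolated a simple class of such problems, the {\em service domains}, and gave an algorithm for them called the template method. It produces a lower bound of the form $\max_x\avg_y V(x,y)$ that is closely related to the value of the best {\em straight line plan}, a sequence of actions fixed in advance. Their work leaves open when a size-independent solution close to the optimum exists and can be found.

The difficulty lies in long horizons. With a fixed horizon or discount factor, a large population of identical objects follows its expected trajectory, so observing it is of little use and straight line plans are nearly optimal \cite{GG}. In the long run this fails. An agent can wait for a rare fluctuation, or separate objects from the crowd and treat them one by one. Straight line plans can then lose almost all of the reward. Moreover, optimizing them is the problem of solving a blind MDP, whose long-run value cannot be approximated by any algorithm \cite{MHC}. One might expect the true optimum, which involves infinitely many ground MDPs, to be at least as inaccessible.

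In this paper we show that the true optimum can be approximated. We consider long-run average reward in {\em unary service domains}. Objects are described by unary predicates, and an action may affect all of them and may single out a few as arguments. Each object's response is independent of the other objects, and there are no preconditions on arguments. Our main contribution is an algorithm that adds two operators to straight line planning. The first moves all objects to prescribed states with probability one. The second exposes one object at a time to risk while protecting the others. We prove that the resulting lower bounds converge to the many-object limit of the optimal value, and that the algorithm can detect when it is within $\epsilon$. Our second contribution is a pair of undecidability results, which show that neither the error $\epsilon$ nor the restriction on preconditions can be removed.

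The closest earlier work is on population control, introduced by Bertrand et al.\ \cite{BDGGG}. Colcombet, Fijalkow and Ohlmann \cite{CFO} proved that one can decide whether every number of copies of an MDP, all receiving the same actions, can be driven to a target almost surely. Gimbert, Mascle and Totzke \cite{GMT} showed that this problem is EXPTIME-complete. In our terms, these results decide whether a reachability value equals $1$. They do not determine values below $1$, and we know of no earlier algorithm that does. We use the theorem of \cite{CFO} as a subroutine, and the idea of isolating individuals from a crowd comes from this line of work. Asymptotic optimality results for weakly coupled MDPs, such as \cite{ZHW}, concern a different setting, in which each object has its own action, budgets grow with the population, and mixing is assumed.

\section{Preliminaries: Populations and Straight Line Plans}

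We use standard facts on finite MDPs \cite{Put}. Optimal long-run average values are rational and computable, and deterministic stationary policies attain them. The same holds for reachability and optimal stopping. In particular, a target that can be reached with probability arbitrarily close to $1$ can be reached almost surely. We also use Dickson's lemma: every subset of $\mathbb{N}^Z$, for finite $Z$, has finitely many minimal elements.

\smallskip\noindent{\bf End Components:}
An end component is a set of state-action pairs that is closed under transitions and strongly connected. Within it, every state can be reached from every other almost surely. Collapsing the maximal end components and deleting their internal actions leaves an MDP in which every policy halts. This gives the following bound.

\begin{fact}[\cite{deA}]\label{f:ec}
For every finite MDP there is a constant $C$ such that, under any policy, the expected number of steps whose state-action pair lies in no end component is at most $C$.
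\end{fact}

\noindent{\bf Populations:}
Consider $n$ independent copies of a finite MDP. The controller sees all copies and in each step applies one action to all of them.

\begin{fact}[\cite{CFO}]\label{f:cfo}
Given the MDP, a source and a target, it is decidable whether for every $n$ the controller can almost surely bring $n$ copies from the source to the target.
\end{fact}

\noindent{\bf Straight Line Plans:}
Let $r$ be a reward function on the states of a finite MDP. The {\em payoff} of a trajectory $s_0,s_1,\ldots$ is $\liminf_T \frac1T\sum_{t<T}r(s_t)$. The next fact is the blind case of the theorem that POMDPs have near-optimal finite-memory policies.

\begin{fact}[\cite{CSZ}]\label{f:csz}
For every initial distribution, the supremum of the expected payoff over all infinite action sequences equals the supremum over eventually periodic ones.
\end{fact}

\section{Model and Algorithm for Unary Service Domains}

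A {\em unary service domain} is specified by three assumptions.

{\bf A1}: each object has a local state in a finite set $S$ of size $d$, which records the truth values of its unary predicates. A state with $n$ objects is a vector $x\in S^n$, and its empirical distribution on $S$ is $\mu(x)$.

{\bf A2}: there are finitely many action types $a$, each with rational stochastic matrices $P_{a,0},\ldots,P_{a,k}$ on $S$. A ground action consists of a type and an assignment of distinct objects to some of the argument positions $1,\ldots,k$. Every such assignment is allowed, and positions may be left blank. An object in position $j$ has {\em role} $j$, and all other objects have role $0$. The objects then move independently, those with role $j$ according to $P_{a,j}$. The matrices describe the agent's action followed by the exogenous event.

{\bf A3}: the reward is $R(x)=\avg_i r(x_i)$, for a rational function $r:S\to[0,1]$.

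We write $V^*(x)$ for the optimal long-run average reward from $x$. Deterministic properties of the agent, such as whether a truck is loaded, can be copied into every local state. The inventory domain of \cite{JKTRF} can be written in this form, although its value per shop tends to $0$ because one truck cannot keep up. The model is of interest when actions reach many objects or have lasting effects.

\smallskip\noindent{\bf Example: Auction Domain.}
Shops are initially waiting for a supply contract. The action {\it call} turns all waiting shops into bidders, and {\it raise} makes each bidder return to waiting with probability $1/2$. After {\it close}, each bidder orders one of $M$ products uniformly at random. The action ${\it ship}_j$ affects all shops with an order. A shop that ordered $j$ becomes satisfied with probability $0.9$, and in every other case the shop is lost. Both outcomes are permanent, and only satisfied shops give reward $1$. A straight line plan earns at most $0.9/M$. An agent that repeats the auction until a single bidder remains, and ships what that bidder orders, earns $0.9$ for every $n$.

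\smallskip\noindent{\bf Subpopulations:}
A policy for a population can be run on any subpopulation by simulating the missing objects and leaving their argument positions blank. We call this {\em restriction}. It preserves the law of the remaining objects. Applying it to an optimal stationary policy gives
\begin{equation}\label{eq:sample}
V^*(x)\le \Ex\, V^*(x_I),
\end{equation}
where $I$ is a uniformly random set of objects of any fixed positive size.

\subsection{The Escort Method}

We first describe two subroutines, and then the operators built from them.

\smallskip\noindent{\bf Sure Moves:}
Let each object carry a fixed label from a finite set. Its {\em type} is the pair of its label and its local state. Let $Z$ be the set of types, so that a population is described by a count vector $c\in\mathbb{N}^Z$. For a family $\mathcal{T}$ of subsets of $Z$, let $\Win(\mathcal{T})$ be the set of vectors from which the agent can almost surely reach a vector supported inside a member of $\mathcal{T}$.

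\begin{lemma}\label{l:sure}
$\Win(\mathcal{T})$ is downward closed, and the minimal vectors outside it are computable. One randomized rule, which reads the counts only up to a computable threshold, wins from all of $\Win(\mathcal{T})$.
\end{lemma}

The proof is a reduction to Fact~\ref{f:cfo}. It is given in the appendix, together with the other proofs omitted from the main text.

Call a relation $E\subseteq S\times S$ {\em sure} if the following holds for every finite population. If each object is assigned a pair $(s,s')\in E$ and starts in $s$, then the agent can almost surely reach a state in which each object is in its own $s'$. By Lemma~\ref{l:sure} this property is decidable. We write $E^{-1}$ for the reversed relation.

\smallskip\noindent{\bf Escorting One Object:}
Fix $A\subseteq S$ and $v\in[0,1]^S$, and let $\bar v$ equal $v$ on $A$ and $0$ elsewhere. One object is {\em escorted}. The others are {\em bystanders}, each labelled with a home state in $A$, so their types are pairs (home, current state) in $A\times S$. The agent must almost surely stop at a moment when all bystanders are at home. It then receives $\bar v$ of the state of the escorted object.

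A count vector $c$ of bystanders is {\em feasible} if this requirement can be met. In that case let $u(s,c)$ be the optimal expected value when the escorted object is in state $s$. By restriction, feasibility is downward closed and $u$ is nonincreasing in $c$. A {\em position} is a pair $(s,E)$ with $E\subseteq A\times S$ and $E^{-1}$ sure. Its value is
\[
u(s,E)=\inf\{u(s,c): c\text{ is supported in }E\}.
\]
We write $u^{A,v}$ when the parameters matter, and put $\id_A=\{(s,s):s\in A\}$.

To approximate $u$ from below, let $Ea$ be the set of pairs $(h,s')$ such that $(h,s)\in E$ and $P_{a,0}(s,s')>0$ for some $s$. Put $u_0=0$, and let $u_{\ell+1}(s,E)$ be the largest of the following numbers:
\begin{enumerate}
\item[(a)] $\bar v(s)$, if $E\subseteq\id_A$;
\item[(b)] $\sum_{s'}P_{a,j}(s,s')\,u_\ell(s',Ea)$, for any $a$ and role $j$ such that $(Ea)^{-1}$ is sure;
\item[(c)] the minimum of $u_\ell$ over a set $\mathcal{P}$ of positions that is {\em surely reachable} from $(s,E)$.
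\end{enumerate}
Here surely reachable means that, from $(s,c)$ with any $c$ supported in $E$, the agent can almost surely reach some $(s',c')$ with $c'$ supported in $E'$ and $(s',E')\in\mathcal{P}$. For rational $v$, every $u_\ell$ is computable by Lemma~\ref{l:sure}.

\begin{lemma}\label{l:escort}
At every position, $u_\ell$ increases to $u$ as $\ell\to\infty$.
\end{lemma}

\noindent{\bf The Operators:}
Our algorithm generates rational vectors $v\in[0,1]^S$ by four rules.
\begin{enumerate}
\item {\bf Loop:} Take a nonempty sequence of action types, with blank arguments. Let $v(s)$ be the expected payoff from $s$ when the sequence is repeated forever.
\item {\bf Regression:} From $v$ obtain $P_{a,0}\,v$, for any $a$.
\item {\bf Transfer:} From $v$ and a sure relation $E$ obtain $v^E(s)=\max\{v(s'):(s,s')\in E\}$, where the empty maximum is $0$.
\item {\bf Escort:} From $v$, a set $A$ and a number $\ell$ obtain the vector that equals $u^{A,v}_\ell(s,\id_A)$ for $s\in A$ and $0$ elsewhere.
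\end{enumerate}
In the auction domain, Loop gives the indicator vector of {\it satisfied}. Escort with $A=\{{\it waiting},{\it satisfied}\}$ then gives the optimal value $0.9$ to waiting shops.

By a {\em finite controller} we mean a randomized policy that has finitely many modes, keeps a label from a finite set on each object, and reads the counts of types only up to a fixed threshold. Its description does not depend on $n$.

\begin{lemma}\label{l:sound}
For every generated vector $v$ one can compute a finite controller under which, from any state $x$, each object $i$ has expected payoff at least $v(x_i)$. Hence $V^*(x)\ge\avg_i v(x_i)$.
\end{lemma}

\begin{proof}
We use induction on the derivation. Loop is immediate. Each other rule runs a phase that ends almost surely and then starts the controller for $v$. Such a phase affects payoffs only through the state in which it ends.

For Regression the phase is the action $a$. For Transfer, each object in the domain of $E$ is brought to its best destination, and the other objects are ignored. For Escort, the objects that start in $A$ are escorted one after another, with the rest of them as bystanders. An object whose turn ends in $A$ takes that state as its new home. Otherwise it is ignored from then on. Each turn follows the recursion for $u_\ell$ and sends the bystanders home if it reaches depth $0$. Thus each object starts its turn in its initial state, and a result in $A$ survives all later turns. All sure moves use the rule of Lemma~\ref{l:sure}. The last claim follows from Fatou's lemma. \qed
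\end{proof}

\noindent{\bf The Algorithm:}
Enumerate the generated vectors as $v_1,v_2,\ldots$ and let
\[
V_n(x)=\max_{j\le n}\ \avg_i\, v_j(x_i).
\]
For $n=1,2,\ldots$, solve the ground MDP with $n$ objects. Stop when $\sqrt{d/n}\le\epsilon/2$ and $V^*(x)\le V_n(x)+\epsilon/2$ for all $x\in S^n$. The states with $n$ objects play the part of the focus states of \cite{JKTRF}, and here they certify the solution for all larger states.

\begin{theorem}\label{t:main}
For every domain satisfying {\bf A1}--{\bf A3} and every rational $\epsilon>0$, the algorithm stops at some $n$. Its output satisfies
\[
V_n(x)\le V^*(x)\le V_n(x)+\epsilon,
\]
where the first inequality holds for all states and the second for all states with at least $n$ objects. The finite controller of a maximizing vector earns at least $V_n(x)$ from $x$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:sound} gives the lower bound and the controllers. Suppose that the algorithm stops at $n$, and let $I$ be a random set of $n$ objects of $x$. The function $V_n$ is $1$-Lipschitz in $\mu(x)$ for the $\ell_1$ norm, and $\Ex\|\mu(x_I)-\mu(x)\|_1\le\sqrt{d/n}$. By Eq~(\ref{eq:sample}),
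\[
V^*(x)\le \Ex\, V_n(x_I)+\epsilon/2\le V_n(x)+\epsilon.
\]
For termination, let $K$ be the topological closure of the set of generated vectors, and define
\[
W(\mu)=\max_{v\in K}\sum_s\mu(s)v(s),\qquad W(x)=W(\mu(x)).
\]
Since $K$ is compact, $V_n$ converges to $W$ uniformly. Theorem~\ref{t:conv} below shows that $\max_{x\in S^n}(V^*(x)-W(x))\to0$, so the test eventually succeeds. \qed
\end{proof}

The finitely many smaller sizes can be solved by grounding. We therefore obtain one finite description of an $\epsilon$-optimal policy for all sizes.

\smallskip\noindent{\bf Relation to Straight Line Plans:}
Regression corresponds to the template backup, which regresses one generic object and does not react to the outcomes of events. If actions have no arguments, then by Fact~\ref{f:csz} the first two rules alone converge to the value of the best straight line plan. The auction domain, the undecidability result of \cite{MHC} and Theorem~\ref{t:main} give the following contrast.

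\begin{observation}
For unary service domains without action arguments, the long-run value of the best straight line plan can be an arbitrarily small fraction of the optimum, and no algorithm computes it to every prescribed accuracy. The many-object limit of the optimal value can be computed to every prescribed accuracy.
\end{observation}

\section{Convergence of the Lower Bound}

It remains to show that, in a large population, no policy does noticeably better than the four rules. The rules are nonexpansive in $v$. Hence $K$ is closed under Regression and Transfer and, by Lemma~\ref{l:escort}, under Escort with $u$ in place of $u_\ell$.

Closure under Regression gives $W(\mu P_{a,0})\le W(\mu)$. A step of type $a$ from $x_t$ satisfies
\begin{equation}\label{eq:step}
\Ex\,\|\mu(x_{t+1})-\mu(x_t)P_{a,0}\|_1\le\sqrt{d/n}+2k/n .
\end{equation}
So a single step typically raises $W$ by $O(n^{-1/2})$ at most. We cannot add up these errors, because the number of steps is unbounded. Instead we measure time by the irreversible changes that small tuples of objects undergo. In this measure, every policy has bounded expected duration.

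\smallskip\noindent{\bf Irreversible Steps:}
For a pair $e\in S\times S$ and a relation $E$, call $(e,E)$ {\em sure} if the condition in the definition of a sure relation holds with one extra object that is assigned $e$. There are finitely many choices of $(e,E)$, and a failing population still fails when objects are added. We can therefore fix $m\ge2$ such that, whenever $E\ne\emptyset$ and $(e,E)$ is not sure, some population of exactly $m$ objects fails, the extra object included.

A ground action on a tuple $y\in S^m$ is {\em reversible} if from each possible successor the agent can almost surely return to $y$. By retrying, the agent can then also get from $y$ to any chosen successor almost surely. So if a tuple takes only reversible steps, its first and last states can be reached from each other almost surely.

Now run a deterministic stationary policy on $n\ge m$ objects. Let the {\em risk} $\rho_t$ be the fraction of ordered $m$-tuples of distinct objects on which the action at time $t$ is irreversible. It is determined by $x_t$. Pairs in end components are reversible, so Fact~\ref{f:ec}, applied to each tuple, gives
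\begin{equation}\label{eq:clock}
\Ex\sum_{t\ge0}\rho_t\le C,
\end{equation}
where $C$ does not depend on $n$ or on the policy.

Call a state {\em $(\alpha,\beta)$-separated} if no local state holds a fraction of the objects that lies strictly between $\alpha$ and $\beta$. In the next two lemmas, $o(1)$ refers to $n\to\infty$ and is uniform over policies, initial states and times.

\begin{lemma}\label{l:slow}
For all $\theta,\epsilon\in(0,1)$ there is $\delta\in(0,\theta)$ such that, for any bounded stopping times $\tau\le\tau'$, the following implication holds with probability $1-o(1)$. If $\sum_{\tau\le t<\tau'}\rho_t\le\delta$ and both $x_\tau$ and $x_{\tau'}$ are $(\epsilon\delta/d,\,d\theta)$-separated, then
\[
W(x_{\tau'})\le W(x_\tau)+5\epsilon\delta .
\]
\end{lemma}

The idea is that most objects move reversibly during such an interval, which Transfer can imitate. Only $O(\delta n)$ objects take a real risk, and they do so among bystanders that can be sent back, which Escort can imitate. The error is small relative to the risk budget $\delta$, so it can be summed using Eq~(\ref{eq:clock}).

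\begin{lemma}\label{l:nogain}
For every time $T$ we have $\Ex\, W(x_T)\le W(x_0)+o(1)$.
\end{lemma}

\begin{proof}
Fix $\zeta\in(0,1)$. Put $B=C/\zeta$ and $\epsilon=\zeta/(10(2d+1)(B+1))$. Let $\theta_1=1/(2d)$. For $j=1,\ldots,2d+1$, let $\delta_j$ be given by Lemma~\ref{l:slow} for $\theta_j$ and $\epsilon$, and let $\theta_{j+1}=\epsilon\delta_j/d^2$. Call a state {\em $j$-good} if it is $(d\theta_{j+1},d\theta_j)$-separated. These $2d+1$ intervals are disjoint, so any two states are both $j$-good for some $j$. Let $\delta_*=\delta_{2d+1}$, the smallest of the $\delta_j$.

Define stopping times as follows. Let $t_0=0$. Let $t_{2l+1}$ be the first $t\ge t_{2l}$ such that $t=T$ or $\rho_{t_{2l}}+\cdots+\rho_t>\delta_*$, and let $t_{2l+2}=\min(t_{2l+1}+1,T)$. The risk in $[t_{2l},t_{2l+1})$ is at most $\delta_*$.

By Eq~(\ref{eq:clock}), the total risk is at most $B$ with probability at least $1-\zeta$. In that case the first odd index with time $T$ is at most $J=2B/\delta_*+1$. Since $J$ does not depend on $n$, two further events hold with probability $1-o(1)$. First, the implication of Lemma~\ref{l:slow} holds for all $j$ and all pairs of indices up to $J$. Second, by Eq~(\ref{eq:step}), each step from $t_{2l+1}$ to $t_{2l+2}$ with $2l+1\le J$ raises $W$ by at most $n^{-1/4}$. Fix a trajectory on which all three events hold.

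We traverse the indices up to the first odd one with time $T$. At index $2l$, choose $j$ such that the states at indices $2l$ and $2l+1$ are both $j$-good. Jump to the last odd index whose state is $j$-good and that is within risk $\delta_j$ of index $2l$. Unless this is the final index, take one step to the next even index and repeat.

Each jump of level $j$ raises $W$ by at most $5\epsilon\delta_j$. If two successive jumps of level $j$ start at $2l$ and $2l'$, then the risk between indices $2l$ and $2l'+1$ exceeds $\delta_j$, since otherwise the first jump would have gone further. Hence there are at most $2B/\delta_j+1$ jumps of level $j$. In total, $W$ rises by at most
\[
5\epsilon(2d+1)(2B+1)+Jn^{-1/4}\le\zeta+o(1).
\]
As $0\le W\le1$, we get $\Ex\, W(x_T)\le W(x_0)+2\zeta+o(1)$, and $\zeta$ was arbitrary. \qed
\end{proof}

Finally, the Loop rule accounts for the reward collected in the steady state.

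\begin{theorem}\label{t:conv}
Under {\bf A1}--{\bf A3} we have $W\le V^*$, and $\max_{x\in S^n}(V^*(x)-W(x))\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The inequality follows from Lemma~\ref{l:sound}. Suppose that $V^*(x^n)\ge W(x^n)+\zeta$ for some $\zeta>0$ and states $x^n\in S^n$ with $n\to\infty$. Run an optimal deterministic stationary policy from $x^n$. Let $T$ be independent of the run and uniform on $\{0,\ldots,H_n-1\}$, where $H_n\ge n$ is so large that $\Ex\, R(x_T)\ge V^*(x^n)-1/n$.

The sequence of empirical distributions and action types from time $T$ onwards takes values in a compact space. Along a subsequence it therefore converges in law to a process $(\mu_t,a_t)_{t\ge0}$. This process is stationary because $H_n\to\infty$. By Eq~(\ref{eq:step}) it satisfies $\mu_{t+1}=\mu_tP_{a_t,0}$ almost surely.

Given this whole process, draw $s_0$ from $\mu_0$ and let it evolve under the matrices $P_{a_t,0}$. Then $s_t$ has conditional law $\mu_t$, so the sequence $(s_t)$ is stationary. By Birkhoff's ergodic theorem, its expected payoff is $\Ex\sum_s\mu_0(s)r(s)$. Conditionally on the process, the object follows a fixed action sequence. Eventually periodic sequences are generated by Loop and Regression, so by Fact~\ref{f:csz} the conditional expected payoff is at most $W(\mu_0)$. Hence $\Ex\sum_s\mu_0(s)r(s)\le\Ex\, W(\mu_0)$.

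Since $W$ is continuous, along the subsequence we have $V^*(x^n)\le\Ex\, W(x_T)+o(1)$. By Lemma~\ref{l:nogain} this is at most $W(x^n)+o(1)$, a contradiction. \qed
\end{proof}

\section{Limits of Size-Independent Planning}

Theorem~\ref{t:main} allows an error $\epsilon$, and {\bf A2} forbids preconditions on arguments. Both restrictions are necessary. Write $s^n$ for the state in which all $n$ objects are in $s$.

\begin{theorem}\label{t:undec}
(i) Under {\bf A1}--{\bf A3}, it is undecidable whether $\lim_nV^*(s^n)>1/2$, even if actions have no arguments.

(ii) Suppose that an action may require an argument in a specified local state. Then it is undecidable whether $V^*(s^n)\to1$ or $V^*(s^n)\le1/2$ for all $n$, given that one of the two holds. This is so even if all transitions are deterministic.
\end{theorem}

Part (i) uses the emptiness problem for probabilistic automata \cite{Paz}. Part (ii) adapts the usual simulation of a counter machine by a lossy one \cite{Mayr}. With preconditions, one object can enable an action that benefits others, so policies can no longer be restricted to subpopulations.

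\section{Conclusions}

For unary service domains with long-run average reward, expressions of the max-average form used by the template method approximate the optimal value of all large instances to any accuracy, and they can be computed. Sure transfers and escorts of single objects account for the whole advantage of feedback over straight line plans in the many-object limit.

The result is one of computability. We have no bound on the size at which the algorithm stops, and a sure move can take time exponential in the number of objects, so the controllers need not be good over short horizons. Finding such bounds is the main open problem. Our proof also uses independence across objects in Lemma~\ref{l:slow}. It therefore does not cover agent actions with a random outcome shared by all objects.

\section*{Appendix}

\section{Proof of Lemma~\ref{l:sure} (Sure Moves Are Computable)}

Downward closure follows by restriction. For $w\in(\mathbb{N}\cup\{\omega\})^Z$, the {\em ideal} of $w$ is the set of finite vectors below $w$. We first show how to decide whether this ideal is contained in $\Win(\mathcal{T})$. We construct an instance of Fact~\ref{f:cfo} and call its copies {\em tokens}. Every token stores the current phase of the protocol below, which is determined by the actions played. An action played out of phase sends the token to a losing sink.

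\smallskip\noindent{\bf Removing Arguments:}
One step of the domain is simulated as follows. The action {\it shuffle}, which may be repeated, gives each object an independent uniform role in $\{0,\ldots,k\}$. The action {\it test} then gives each object an independent uniform bit. Finally the controller announces an action type $a$ and bits $b_1,\ldots,b_k$. An object with role $j\ge1$ whose bit differs from $b_j$ goes to the sink. Every other object moves according to $a$ and its role.

By shuffling, the controller can almost surely obtain any legal assignment of roles, and can then proceed safely. If it tests while two objects share a nonzero role, one of them is lost with positive probability. So almost surely winning controllers use only legal assignments.

\smallskip\noindent{\bf The Finite Part of $w$:}
The first action sends each token at random either to a pool or to a type $z$ with $w(z)=\omega$, which it remembers. Play then proceeds in rounds. At the start of a round, the pool tokens flip coins repeatedly until the controller plays {\it go}. Each pool token showing heads becomes a {\em team}. This is a single token that simulates $w(z)$ objects of each type $z$ with $w(z)$ finite. The other pool tokens wait.

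The domain is then simulated until the controller plays ${\it check}_T$ for some $T\in\mathcal{T}$. This sends to the sink every participating token that has an object with type outside $T$. The remaining teams retire, and the remaining single objects return to their remembered types. Between rounds the controller may play {\it finish}, which sends pool tokens to the sink and all other surviving tokens to the target.

If the ideal lies in $\Win(\mathcal{T})$, the controller wins by releasing one team in each round. Conversely, suppose that it wins for every number of tokens. For any $N$ and a suitable number of tokens, with positive probability the first action puts $N$ tokens on each $\omega$-type and exactly one in the pool. That token must eventually be released, and its round must almost surely end with a successful check. So $w$ with $\omega$ replaced by $N$ lies in $\Win(\mathcal{T})$ for every $N$. Inclusion of the ideal is therefore decidable.

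\smallskip\noindent{\bf Computing the Winning Set:}
We follow \cite{VJ}. Enumerate the finite vectors outside $\Win(\mathcal{T})$. At each stage, the set of vectors that dominate none of those found is a computable finite union of ideals. Stop when all these ideals lie in $\Win(\mathcal{T})$. By Dickson's lemma this eventually happens, and all minimal losing vectors have then been found.

Describe a ground action by its type and the types of its arguments, and call it safe if all its successors are in $\Win(\mathcal{T})$. In a finite MDP, choosing uniformly among the safe actions reaches the target almost surely from every winning state. An action is unsafe exactly when some successor dominates a minimal losing vector. If these vectors have at most $b$ objects, then availability and safety depend only on the counts truncated at $b+k$. \qed

\section{Proof of Lemma~\ref{l:escort} (Value of Escorting One Object)}

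Let $Z=A\times S$, and let $N\cdot1_E$ be the vector with $N$ bystanders of each type in $E$. The value $u(s,c)$ is attained by a deterministic stationary policy. To see this, allow only actions that preserve feasibility, allow stopping only when all bystanders are home, and add $1$ to the stopping payoff so that optimal policies stop almost surely.

The choice $\mathcal{P}=\{(s,E)\}$ in (c) shows that $u_\ell$ is nondecreasing. Each of (a), (b) and (c) can be carried out with any bystanders supported in $E$, so $u_\ell\le u$ by induction. The limit $\hat u$ is at least each of the quantities (a), (b), (c) computed from $\hat u$.

Suppose that $\Delta=\max(u-\hat u)>0$. Among the positions attaining $\Delta$, let $(s,E)$ have the largest value of $u$, and call this value $\lambda$. Let $\mathcal{P}$ be the set of positions with $\hat u>\lambda-\Delta$. We will show that $\mathcal{P}$ is surely reachable from $(s,E)$. Then (c) gives $\hat u(s,E)>\lambda-\Delta$, a contradiction.

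The set $\mathcal{P}$ contains two kinds of positions:
\begin{enumerate}
\item[(P1)] those at which (a) applies and gives at least $\lambda$;
\item[(P2)] those with a step (b) for which the average of $u$ over the successors is at least $\lambda$ and some successor has $u>\lambda$.
\end{enumerate}
For (P2), note that all successors have $u-\hat u\le\Delta$, and a successor with $u>\lambda$ has $u-\hat u<\Delta$ by the choice of $\lambda$.

\smallskip\noindent{\bf Constants:}
Consider the values of $\bar v$, the values of $u$ at positions, and the averages of $u$ in steps (b). These are finitely many numbers, so we can choose $\gamma>0$ such that none lies in $[\lambda-2\gamma,\lambda)$.

Next, there is $L$ such that for all $s'$ and all feasible $c$,
\begin{equation}\label{eq:trunc}
u(s',\min(c,L))\le u(s',c)+\gamma/2,
\end{equation}
where the minimum is taken coordinatewise. Indeed, let $L$ bound the entries of the minimal elements of the sets $\{c\text{ feasible}:u(s',c)\le\beta\}$, where $\beta$ ranges over the multiples of $\gamma/2$ in $[0,1+\gamma]$. Let $p$ be the least positive transition probability, and put $q=p^{L|Z|+1}$.

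We also use a consequence of monotonicity and the finiteness of $Z$. If a feasible $c$ has at least $h$ bystanders of each type in $F$, then for large $h$ the relation $F^{-1}$ is sure, and
\begin{equation}\label{eq:many}
u(s',c)\le u(s',F)+o(1)\quad\text{as }h\to\infty,
\end{equation}
uniformly in $s'$, $c$ and $F$.

\smallskip\noindent{\bf Stopping Before the Value Can Drop:}
Run an optimal policy from $(s,n\cdot1_E)$, and let $n\to\infty$. The process $M_t=u(s_t,c_t)$ is a bounded martingale with $M_0\ge\lambda$. Let $\tau$ be the first time at which either the policy stops or $M_{t+1}<\lambda-\gamma$ has positive conditional probability. Then $\tau$ is almost surely finite, $M_\tau\ge\lambda-\gamma$, and $\Ex M_\tau\ge\lambda$.

Let $F$ be the set of types held by at least $\sqrt n$ bystanders at time $\tau$. For large $n$, Eq~(\ref{eq:many}) and the choice of $\gamma$ show that $(s_\tau,F)$ is a position with $u(s_\tau,F)\ge\lambda$.

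Fix $N$, and mark $N$ bystanders of each initial type uniformly at random, independently of the run. At most $|Z|\sqrt n$ bystanders have types outside $F$ at time $\tau$. So with probability $1-o(1)$ all marked bystanders have types in $F$. By restriction, the population $(s,N\cdot1_E)$ can follow this run. At time $\tau$, let it switch to its own optimal policy. This shows that
\[
u(s,N\cdot1_E)\ge\Ex\, u(s_\tau,F)-o(1).
\]
Since $N$ is arbitrary, $\limsup_n\Ex\, u(s_\tau,F)\le\lambda$. The variable $u(s_\tau,F)$ is at least $\lambda$ and takes finitely many values, so it equals $\lambda$ with probability $1-o(1)$. By Eq~(\ref{eq:many}), $M_\tau\le\lambda+o(1)$ with probability $1-o(1)$. Together with $\Ex M_\tau\ge\lambda$, this shows that $M_\tau\to\lambda$ in probability.

\smallskip\noindent{\bf The Position Reached Is in $\mathcal{P}$:}
If the policy stops at $\tau$, then $F\subseteq\id_A$ and $\bar v(s_\tau)=M_\tau\ge\lambda-\gamma$. Hence $\bar v(s_\tau)\ge\lambda$, and (P1) holds.

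Otherwise let $a$ be the action type at time $\tau$. With conditional probability $1-o(1)$, each type in $Fa$ is held by at least $p\sqrt n/2$ bystanders after the step. By Eq~(\ref{eq:many}), $(Fa)^{-1}$ is sure, and on this event $M_{\tau+1}\le u(s_{\tau+1},Fa)+o(1)$. The average of $u$ in the corresponding step (b) is thus at least $M_\tau-o(1)$, and so at least $\lambda$.

By the definition of $\tau$, some possible successor $(s',c')$ has value below $\lambda-\gamma$. With probability at least $q$, the escorted object moves to $s'$ and the new counts dominate $\min(c',L)$, because this prescribes the moves of at most $L|Z|+1$ objects. In that case $M_{\tau+1}<\lambda-\gamma/2$ by Eq~(\ref{eq:trunc}). If (P2) fails, then no successor in the step has $u>\lambda$, and so $M_\tau\le\lambda-q\gamma/2+o(1)$. This has probability $o(1)$.

Thus $(s_\tau,F)\in\mathcal{P}$ with probability $1-o(1)$. For every $N$, the marked population therefore reaches $\mathcal{P}$ with probability arbitrarily close to $1$. Its MDP is finite, so it can do so almost surely. By restriction, $\mathcal{P}$ is surely reachable from $(s,E)$. \qed

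\section{Proof of Lemma~\ref{l:slow} (Intervals of Small Risk)}

\noindent{\bf Constants:}
Put $\kappa=\theta^m/2$. We use a version of the escort problem with a penalty $\Lambda$. The agent may stop at any almost surely finite time. It receives $\bar v$ of the escorted state if all bystanders are home, and $-\Lambda$ otherwise. Let $\Phi^{A,v}(s,c)\in[-\Lambda,1]$ be the optimal value.

For fixed feasible $c$, this value decreases to $u^{A,v}(s,c)$ as $\Lambda\to\infty$, since one of finitely many stationary policies is optimal. All the values involved are $1$-Lipschitz in $v$ for the maximum norm, and $[0,1]^S$ is compact. We can therefore choose $L\ge1$, and then $\Lambda$, such that
\begin{equation}\label{eq:pen}
\Phi^{A,v}(s,L\cdot1_F)\le u^{A,v}(s,F)+\epsilon\kappa
\end{equation}
for all $A$, all $v$ and all positions $(s,F)$. Finally choose $\theta'\in(0,\theta/2]$ and then $\delta>0$ such that
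\[
\frac{2(\Lambda+1)Ld^4\theta'}{\theta\kappa}\le\epsilon,\qquad
\delta<\frac{(\theta')^m}{2},\qquad
\frac{Ld^2\delta}{\kappa}\le\frac\theta4 .
\]

Condition on the history up to $\tau$, and assume that $x_\tau$ is separated and $n$ is large. Let $A$ be the set of local states with at least $d\theta n$ objects at time $\tau$. At most $\epsilon\delta n$ objects start outside $A$. The {\em pair} of object $i$ at time $t$ is $(x_{\tau,i},x_{t,i})$. Let $E_t$ be the set of pairs in $A\times S$ held by at least $\theta n$ objects. Every state of $A$ is the first component of some pair in $E_t$.

\smallskip\noindent{\bf Exposed Objects:}
Let $\rho^i_t$ be the fraction of $m$-tuples starting with $i$ on which the action at time $t$ is irreversible, so that $\rho_t=\avg_i\rho^i_t$. An object $i$ that starts in $A$ becomes {\em exposed} at the first $t$ with $\rho^i_\tau+\cdots+\rho^i_t\ge\kappa$. If the risk of the interval is at most $\delta$, then at most $\delta n/\kappa$ objects are exposed before $\tau'$.

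Suppose that $i$ starts in $A$ and is not exposed strictly before time $t$, and let $e$ be its pair at time $t$. Any sequence of $m-1$ pairs from $E_t$ is realized by at least a fraction $(\theta-m/n)^{m-1}\ge\kappa$ of the tuples starting with $i$. One of these tuples has taken only reversible steps since $\tau$. By the choice of $m$, both $(e,E_t)$ and its reverse are sure. In particular $(x_{t,i},E_t)$ is a position. Moreover, from $(x_{\tau,i},\id_A)$ the agent can move the escorted object along $e$ and every bystander along a pair of $E_t$. Hence, for all $v$,
\begin{equation}\label{eq:free}
u^{A,v}(x_{t,i},E_t)\le u^{A,v}(x_{\tau,i},\id_A).
\end{equation}

\noindent{\bf Groups:}
The following construction is only for the analysis and does not affect the run. When $i$ becomes exposed at a time $t<\tau'$, we form a {\em group} consisting of $i$ and $L$ bystanders for each pair in $E_t$. Each bystander is drawn uniformly from the objects that hold the pair, differ from $i$ and have not been drawn before. Its home is its state at time $\tau$. We form at most $\delta n/\kappa$ groups and ignore further exposures. At most $\theta n/4$ objects are drawn in all, so each draw is from at least $\theta n/2$ candidates.

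Fix $v$. From the time a group is formed, its value $\Phi^{A,v}$ is a supermartingale with range of length $D=\Lambda+1$. The expected sum of its conditional variances is at most $3D^2$. To see this, shift it to a process $Y_t\in[0,D]$ and sum the inequalities
\[
\mathrm{Var}_t(Y_{t+1})\le\Ex_t Y_{t+1}^2-Y_t^2+2D\,(Y_t-\Ex_tY_{t+1}).
\]
Disjoint groups have conditionally independent increments. Each object lies in at most two groups, so each group meets at most $Ld^2+1$ others. The martingale part of the sum over all groups therefore has variance $O(n)$.

Apply Chebyshev's inequality to each $v$ in a finite net of mesh $\epsilon\delta/8$, and use Eqs~(\ref{eq:pen}) and~(\ref{eq:free}) at the times the groups are formed. With probability $1-o(1)$ we get, for all $v\in[0,1]^S$ simultaneously,
\begin{equation}\label{eq:sum}
\sum_{i}\Phi^{A,v}(\text{group of $i$ at time }\tau')\le\sum_i u^{A,v}(x_{\tau,i},\id_A)+\tfrac32\epsilon\delta n .
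\end{equation}
Both sums range over the objects for which a group was formed.

Let $E\supseteq E_{\tau'}$ be the set of pairs in $A\times S$ held by at least $\theta'n$ objects at time $\tau'$. Call a group {\em spoiled} if one of its bystanders ends with a pair outside $E$. At most $d^2\theta'n$ objects that start in $A$ end with such a pair. Given the whole run and the earlier draws, each draw picks one of them with probability at most $2d^2\theta'/\theta$. There are at most $Ld^2\delta n/\kappa$ draws. By Azuma's inequality and the choice of $\theta'$, with probability $1-o(1)$,
\begin{equation}\label{eq:spoil}
(\Lambda+1)\cdot\#\{\text{spoiled groups}\}\le\tfrac32\epsilon\delta n .
\end{equation}

\noindent{\bf Comparing the Two States:}
Assume Eqs~(\ref{eq:sum}) and~(\ref{eq:spoil}) and the hypotheses of the implication. Then every object exposed before $\tau'$ has a group. Any sequence of $m$ pairs from $E$ is realized by at least a fraction $(\theta')^m/2>\delta$ of all tuples, and hence by a tuple that took only reversible steps. So $E$ and $E^{-1}$ are sure.

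Choose $v'\in K$ attaining $W(x_{\tau'})$. Let $v=(v')^E$, and let $v''(s)=u^{A,v}(s,\id_A)$ for $s\in A$ and $v''(s)=0$ elsewhere. By closure under Transfer and Escort, $v$ and $v''$ belong to $K$.

Let $A'$ be the set of second components of $E$, and let $\tilde v$ equal $v'$ on $A'$ and $0$ elsewhere. Suppose that the escorted object is in $s'$ and that all bystanders have pairs in $E$. Since $E^{-1}$ is sure, the agent can send the bystanders home. If $s'\in A'$, it can at the same time send the escorted object to some $s\in A$ with $(s,s')\in E$, where $v(s)\ge v'(s')$. In this situation both $u^{A,v}$ and $\Phi^{A,v}$ are therefore at least $\tilde v(s')$.

For an object that starts in $A$ and is not exposed before $\tau'$, this fact and Eq~(\ref{eq:free}) give $\tilde v(x_{\tau',i})\le v''(x_{\tau,i})$. For an exposed object, $\tilde v(x_{\tau',i})$ is at most the final value $\Phi^{A,v}$ of its group, plus $\Lambda+1$ if the group is spoiled. Summing and using Eqs~(\ref{eq:sum}) and~(\ref{eq:spoil}), we obtain
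\[
\sum_{i:\,x_{\tau,i}\in A}\tilde v(x_{\tau',i})\le\sum_i v''(x_{\tau,i})+3\epsilon\delta n\le nW(x_\tau)+3\epsilon\delta n .
\]

It remains to count the objects left out of this sum or given value $0$ in it. At most $\epsilon\delta n$ objects start outside $A$. A local state with at least $d\theta n$ objects at time $\tau'$ receives at least $(d\theta-\epsilon\delta)n/d\ge\theta'n$ of them from a single state of $A$, so it belongs to $A'$. Since $x_{\tau'}$ is separated, at most $\epsilon\delta n$ objects end outside $A'$. Therefore
\[
W(x_{\tau'})=\avg_i v'(x_{\tau',i})\le W(x_\tau)+5\epsilon\delta .
\]
\qed

\section{Proof of Theorem~\ref{t:undec} (Undecidability)}

(i) It is undecidable whether a probabilistic automaton with rational transitions accepts some word with probability greater than $1/2$ \cite{Paz,MHC}. Take as local states the states of the automaton, with reward $1/2$, and three absorbing states with rewards $0$, $1/2$ and $1$. Let $s$ be the initial state. Each letter is an action. It sends an object in an automaton state to the absorbing state of reward $1/2$ with probability $1/2$, and otherwise moves it as the automaton does. An action {\it end} sends accepting states to the absorbing state of reward $1$, and the other automaton states to that of reward $0$.

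If some word is accepted with probability greater than $1/2$, then playing it followed by {\it end} earns a fixed amount greater than $1/2$ for all $n$. Otherwise, no fixed action sequence gives expected reward above $1/2$ at any time. By Eq~(\ref{eq:step}), every policy then has $\Ex\, R(x_T)\le1/2+o(1)$ for each fixed $T$. The expected fraction of objects not absorbed at time $T$ is at most $2^{-T}$. Hence $\lim_nV^*(s^n)\le1/2$.

(ii) Take a two-counter machine started with zero counters. Each object stores the control state and one of five locations: {\it pool}, the two counters, {\it good} and {\it lost}. All objects start in the pool, and only {\it good} has reward $1$. Each transition of the machine is an action type, which has no effect unless the control state matches.

An increment requires an argument in the pool and moves it to the counter. A decrement requires an argument in the counter and moves it to the pool. The zero branch of a test moves all objects in the counter to {\it lost}. In the halting state, an action requires an argument in the pool and moves it to {\it good}. The same action empties both counters into the pool and restarts the machine. Objects never leave {\it good} or {\it lost}.

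If the machine halts, repeating its computation makes all but a constant number of objects good, so $V^*(s^n)\to1$. If it does not halt, every pass from the start to the halting state takes some zero branch with a nonempty counter. At least one object is then lost for each good one, so $V^*(s^n)\le1/2$. \qed

\end{document}
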